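# On-Line Policy Iteration at a Simulation Cost Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The on-line policy iteration (PI) algorithm of Bertsekas becomes locally optimal by revisiting states, which a large stochastic system may not do in any reasonable time. We show that approximate forms of local optimality can be obtained without such revisits. We consider finite-state discounted problems with costs per stage in $[0,1]$, at most $m$ controls per state, and effective horizon $H=1/(1-\alpha)$. We assume a simulator, and a base policy known to be within $B$ of optimal.

We introduce a PI method with randomized policies whose Bellman residual after $K$ iterations is at most $2B/(K+2)$ at every state, regardless of the discount factor. A similar bound holds for sequential zero-sum games, with both players updating simultaneously. Implemented on-line, the method attains residual $\epsilon\le B$ with $\Lambda^{O(B/\epsilon)}$ simulated transitions per stage, where $\Lambda=mH(1+1/\epsilon)$. With a further factor $\log(2B/\epsilon)$ in the exponent, it also matches the cost of every other policy to within $\epsilon$, plus $\epsilon$ per departure of that policy from a deterministic base policy. For fixed $B/\epsilon$ these bounds are polynomial in the horizon, and they do not involve the number of states. We also show that the exponential dependence on $B/\epsilon$ is unavoidable, up to $B/\epsilon$ of order $H$.

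## 1. LOCAL OPTIMALITY IN LARGE DISCOUNTED PROBLEMS

We study how much simulation is needed to control a large stochastic system with an approximately locally optimal policy. Our starting point is the on-line PI algorithm of [Ber21], which improves a base policy at the states that the system visits (see [Cha21] and [LCL26] for later variants). The limit policy satisfies Bellman's equation on the set of recurring states. Equivalently, it is the best of the policies that agree with it outside that set. If states do not recur in the time available, this guarantee says nothing, and the algorithm essentially reduces to rollout [TeG96], a single step of PI.

We construct policies $\mu$ that have approximate counterparts of both forms of local optimality:

(a) At no state can a further policy improvement operation find a Q-factor that lies more than $\epsilon$ below the cost of $\mu$.

(b) No policy improves on $\mu$ by more than $\epsilon$, plus $\epsilon$ for each time it departs from the base policy.

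The simulation required is exponential only in the ratio of the base policy's error bound to $\epsilon$, up to a logarithmic factor. By contrast, global near-optimality at a cost independent of the number of states requires work that is exponential in the horizon [KMN02].

The states are $1,\ldots,n$. At state $x$ the control $u$ is chosen from a set $U(x)$ with at most $m$ elements, where $m\ge2$. The next state is $y$ with probability $p_{xy}(u)$, and the cost is $g(x,u,y)\in[0,1]$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. The symbol $\mu$ denotes a stationary, possibly randomized policy, while $\pi$ denotes an arbitrary, possibly history-dependent policy. Their cost vectors are $J_\mu$ and $J_\pi$, and the optimal cost vector is $J^*$. Vector inequalities are componentwise, $\|\cdot\|$ is the sup-norm, and $t^+=\max\{t,0\}$.

For a vector $J$ we write

$$(P_uJ)(x)=\alpha\sum_y p_{xy}(u)J(y),\qquad Q_J(x,u)=\sum_y p_{xy}(u)g(x,u,y)+(P_uJ)(x).$$

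Averaging these expressions over $u\sim\mu(\cdot\mid x)$ defines $(P_\mu J)(x)$ and $(T_\mu J)(x)$, respectively. We also set $(TJ)(x)=\min_uQ_J(x,u)$. The mappings $T_\mu$ and $T$ are monotone sup-norm contractions of modulus $\alpha$, with fixed points $J_\mu$ and $J^*$ [Put94]. Consequently, for any scalar $\delta\ge0$,

$$\|J_\mu-J\|\le H\|T_\mu J-J\|,\qquad T_\mu J\le J+\delta\ \Rightarrow\ J_\mu\le J+H\delta. \tag{1.1}$$

The *gains* and the *residual* of $J$ are

$$a_J(x,u)=J(x)-Q_J(x,u),\qquad r_J(x)=\max_u a_J(x,u)=J(x)-(TJ)(x).$$

We write $r_\mu$ for the residual of $J_\mu$. It is nonnegative, and $\mu$ is locally optimal over a set $X$ in the sense of [Ber21] exactly when $r_\mu=0$ on $X$.

We are given a base policy $\mu^0$ and numbers $0<\epsilon\le B\le H$ such that

$$J_{\mu^0}\le J^*+B. \tag{1.2}$$

The choice $B=H$ is always valid. If cost is incurred only once, as when a task fails or a game is lost, then $B=1$ is valid however long the horizon is. Property (a) is the inequality

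$$r_\mu\le\epsilon. \tag{1.3}$$

For a deterministic base policy, property (b) is

$$J_\mu\le J_\pi+\epsilon(1+N_\pi)\quad\text{for all }\pi, \tag{1.4}$$

where

$$N_\pi(x)=E\Big\{\sum_{t\ge0}\alpha^t\,\mathbf 1\{u_t\ne\mu^0(x_t)\}\ \Big|\ x_0=x,\ \pi\Big\}.$$

In Eq. (1.4) we may take $\pi$ to be optimal for the problem where the control is free on a set $X$ and fixed at $\mu^0$ elsewhere. Then $N_\pi$ is at most the expected discounted time that $\pi$ spends in $X$. Thus one policy $\mu$ competes with the solutions of all these restricted problems at once.

A *procedure* is a randomized algorithm that receives a state and returns a control. It may sample the base policy, and simulate transitions with their costs, from that state or from states reached in simulation. Its *work* is the largest number of such samples and transitions in one call. Each call uses fresh randomness and no stored data, so a procedure implements a stationary randomized policy. Our guarantees refer to the exact cost of that policy. Throughout,

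$$\Lambda=mH(1+1/\epsilon),$$

and the constants implied by $O(\cdot)$ are absolute.

The obvious way to go beyond rollout is to nest it [YDR04]. This implements $K$ steps of PI at a cost that is exponential in $K$ and independent of $n$. The difficulty is that classical PI may need on the order of $H$ steps just to halve its residual. We therefore need a PI method whose number of steps does not depend on the horizon.

## 2. POLICY ITERATION AT CONSTANT SPEED

Our method lowers the cost by *exactly* $\gamma$ at the states with large residual, and by *at most* $\gamma$ at all other states. Since no Q-factor can then fall by more than $\gamma$, a large residual cannot grow.

Fix $\gamma>0$. Given $\mu=\mu^k$, let $J=J_\mu$ and

$$X_k=\{x\mid r_\mu(x)>\gamma\}.$$

Let $h=h_k$ be the unique solution of the linear system

$$h=1\ \text{ on }X_k,\qquad h=P_\mu h\ \text{ outside }X_k. \tag{2.1}$$

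Thus $h(x)=E\{\alpha^\tau\}\in[0,1]$, where $\tau$ is the time that $\mu$ takes to reach $X_k$ from $x$. At each $x\in X_k$ we select a control $u$ of maximal gain and set

$$b=1-(P_\mu h)(x),\qquad c=\frac{a_J(x,u)}{\gamma}-1+(P_uh)(x),\qquad \lambda=\frac b{b+c}. \tag{2.2}$$

Both $b$ and $c$ are positive. At such a state, $\mu^{k+1}$ applies $u$ with probability $\lambda$ and follows $\mu^k$ otherwise. Outside $X_k$ it coincides with $\mu^k$.

> **Proposition 2.1:** For all $k$ we have $J_{\mu^{k+1}}=J_{\mu^k}-\gamma h_k\le J_{\mu^k}$. Moreover, under condition (1.2),
> $$r_{\mu^K}\le\max\{2\gamma,\ B-K\gamma\},\qquad K=0,1,\ldots$$
> In particular, $\gamma=B/(K+2)$ yields $r_{\mu^K}\le 2B/(K+2)$.

**Proof:** Let $J'=J-\gamma h$. Outside $X_k$ we have $T_{\mu^{k+1}}J'=J-\gamma P_\mu h=J'$. At $x\in X_k$, the definitions of $b$ and $c$ give

$$(T_\mu J')(x)=J(x)-\gamma+\gamma b,\qquad Q_{J'}(x,u)=J(x)-\gamma-\gamma c.$$

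Since $(1-\lambda)b=\lambda c$, we obtain $(T_{\mu^{k+1}}J')(x)=J(x)-\gamma=J'(x)$. Hence $J'=J_{\mu^{k+1}}$.

From $J'\ge J-\gamma$ we have $TJ'\ge TJ-\gamma$, so

$$r_{\mu^{k+1}}\le r_{\mu^k}+\gamma(1-h_k).$$

The right side equals $r_{\mu^k}$ on $X_k$ and is at most $2\gamma$ elsewhere. Thus $r_{\mu^{k+1}}\le\max\{r_{\mu^k},2\gamma\}$.

Suppose now that $r_{\mu^K}(x)>2\gamma$. Then the residual at $x$ exceeded $2\gamma$ at all earlier iterations, so $J_{\mu^K}(x)=J_{\mu^0}(x)-K\gamma$. Since $TJ_{\mu^K}\ge J^*$, it follows that

$$r_{\mu^K}(x)\le J_{\mu^K}(x)-J^*(x)\le B-K\gamma.$$

**Q.E.D.**

As in classical PI, an iteration requires the solution of one linear system. Note also that the bound concerns the residual of the true cost of a policy. Anchored value iteration [LeR23] gives a *vector* with residual $O(1/K)$, but the cost of the corresponding greedy policy is only guaranteed to be within $H$ times that residual of the vector.

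*A Comparison with Classical Policy Iteration*

Consider states $0,1,\ldots,n$, where $0$ is cost-free and absorbing. At $j\ge1$ we may stay or move to $j-1$, in either case at cost $1-\alpha$. The base policy always stays, and $B=1$. Classical PI, retaining the current control in case of a tie, corrects one state per iteration. After $K<n$ iterations its residual at state $K+1$ is $\alpha^{K+1}$.

More generally, take any method that changes the policy only at states with positive residual. After $K<n$ iterations its policy $\mu$ still stays at all $j>K$. With $w=1-J_\mu$, we have $w(0)=1$, $w(K+1)=0$, and $r_\mu(j)\ge\alpha w(j-1)-w(j)$. Hence

$$\sum_{j=1}^{K+1}\alpha^{-j}r_\mu(j)\ge1,\qquad\text{so}\qquad \|r_\mu\|\ge\frac{\alpha^{K+1}}{K+1}.$$

Thus, as $\alpha\to1$, Prop. 2.1 is within a factor of 2 of the best possible bound for such methods.

*Sequential Zero-Sum Games*

Suppose that each state belongs either to a minimizer, indicated by $\sigma(x)=1$, or to a maximizer, indicated by $\sigma(x)=-1$. A policy now specifies the controls of both players. The mapping $T$ takes the maximum at the maximizer's states, and its fixed point $J^*$ is the value of the game. We define

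$$a_J(x,u)=\sigma(x)\big(J(x)-Q_J(x,u)\big),\qquad r_J(x)=\max_u a_J(x,u),$$

so that $r_\mu=\sigma(J_\mu-TJ_\mu)=|J_\mu-TJ_\mu|$. Condition (1.2) is replaced by

$$\sigma(x)\big(J_{\mu^0}(x)-J_\mu(x)\big)\le B\qquad\text{for all }x\text{ and }\mu. \tag{2.3}$$

This holds if all policy costs lie in $[0,B]$, and it reduces to Eq. (1.2) when $\sigma\equiv1$.

The PI method of [PoA69], in which both players improve at once, may cycle [Van78]; one known remedy is multistep lookahead [WiS23]. Limiting the speed is another. We now take

$$X_k=\{x\mid r_{\mu^k}(x)>2\gamma\},$$

set $h=\sigma$ on $X_k$ in Eq. (2.1), and replace $b$ and $c$ in Eq. (2.2) by

$$b=1-\sigma(x)(P_\mu h)(x),\qquad c=\frac{a_J(x,u)}\gamma-1+\sigma(x)(P_uh)(x). \tag{2.4}$$

Since $\|h\|\le1$, these numbers are again positive on $X_k$.

> **Proposition 2.2:** The method just described has the following properties.
>
> (a) Under condition (2.3), $r_{\mu^K}\le4\gamma$ for all $K\ge B/\gamma$.
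>
> (b) If $r_{\mu^0}\le\rho$ and $\gamma=\rho/8$, then $r_{\mu^K}\le\rho/2$ for all $K\ge16H$. Hence restarting with successively halved $\rho$ yields policy costs that converge geometrically to $J^*$.

**Proof:** Let $J=J_\mu$ and $J'=J-\gamma h$. For any $u$ and $\lambda$, with $b$ and $c$ as in Eq. (2.4), we have the identity

$$(1-\lambda)(T_\mu J')(x)+\lambda Q_{J'}(x,u)=J(x)-\gamma\sigma(x)+\gamma\sigma(x)\big((1-\lambda)b-\lambda c\big). \tag{2.5}$$

As before, it implies that $J_{\mu^{k+1}}=J_{\mu^k}-\gamma h_k$. Since $\|TJ'-TJ\|\le\gamma$,

$$r_{\mu^{k+1}}\le r_{\mu^k}+\gamma(1-\sigma h_k)\le\max\{r_{\mu^k},4\gamma\}.$$

If $r_{\mu^K}(x)>4\gamma$, it follows that $x\in X_k$ for $k=0,\ldots,K$, and so

$$\sigma(x)\big(J_{\mu^0}(x)-J_{\mu^{K+1}}(x)\big)=(K+1)\gamma. \tag{2.6}$$

In case (a) this contradicts Eq. (2.3). In case (b) all residuals are at most $\rho$, so $\|J_{\mu^k}-J^*\|\le H\rho$ for all $k$, by the contraction property of $T$. Equation (2.6) then gives $K+1\le16H$, again a contradiction. **Q.E.D.**

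## 3. ON-LINE IMPLEMENTATION

We now implement the method from the current state, without forming the sets $X_k$ or any cost vector. We retain the signs $\sigma$, so that games are covered as well.

We use one elementary fact about simulation. Let a trajectory generate the sum $\sum_t\alpha^tY_t$, where $|Y_t|\le1$. The average of $N$ independent copies, each truncated after $\ell$ stages, estimates its expected value with mean absolute error at most $H\alpha^\ell+H/\sqrt N$. A mean absolute error of $\zeta$ therefore requires a number of simulated stages that is polynomial in $H$ and $1/\zeta$.

Given a tolerance $\eta>0$, a *gain estimate* for $J$ at $x$ is a collection of random numbers $\hat a(u)$, $u\in U(x)$, such that

$$E\Big\{\max_u\big|\hat a(u)-a_J(x,u)\big|\Big\}\le\eta\gamma. \tag{3.1}$$

By Markov's inequality, with probability at least $1-\eta$ all its errors are at most $\gamma$.

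We define procedures $A_0,\ldots,A_K$ recursively, and let $\mu^k$ be the policy implemented by $A_k$. The procedure $A_0$ samples the base policy, which may be randomized.

Given $A_k$, let $\mu=\mu^k$ and $J=J_\mu$. A *test* at $x$ computes a gain estimate for $J$, using trajectories controlled by $A_k$. It selects a control $\hat u$ that maximizes $\hat a$, and it *succeeds* if $\hat a(\hat u)>2\gamma$. Let $f(x)$ be the probability of success, and let $h$ solve

$$h=f\sigma+(1-f)P_\mu h. \tag{3.2}$$

Then $h(x)=E\{\alpha^\tau\sigma(x_\tau)\}$, where $\tau$ is the time of the first success when independent tests are made along a trajectory of $\mu$. In particular, $\|h\|\le1$.

The procedure $A_{k+1}$ operates at $x$ as follows.

1. Make a test. If it fails, return the result of a new call to $A_k$.
2. If it succeeds, estimate $(P_\mu h)(x)$ and $(P_{\hat u}h)(x)$ by new simulations, with values in $[-1,1]$ and mean absolute errors at most $\eta$. Substitute these estimates and $\hat a(\hat u)$ in Eq. (2.4), obtaining $\hat b\ge0$ and $\hat c>0$.
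3. Return $\hat u$ with probability $\lambda=\hat b/(\hat b+\hat c)$. Otherwise return the result of a new call to $A_k$.

> **Proposition 3.1:** Assume condition (1.2), or condition (2.3) in the case of a game. Let
> $$\gamma=\epsilon/6,\qquad K=\lceil B/\gamma\rceil+1,\qquad \eta=\frac1{8KH}.$$
> Then the work of $A_K$ is at most $\Lambda^{O(B/\epsilon)}$, and $r_{\mu^K}(x)\le\epsilon$ for all $x$. In the one-player case we also have $J_{\mu^K}\le J_{\mu^0}+\epsilon/16$.

**Proof:** Fix $k$ and $x$, and let $J'=J-\gamma h$. When the test succeeds, let $b$ and $c$ be the exact values (2.4) for the control $\hat u$. Since $(1-\lambda)\hat b=\lambda\hat c$,

$$|(1-\lambda)b-\lambda c|\le|b-\hat b|+|c-\hat c|.$$

The expected value of the right side, restricted to the event of success, is at most $3\eta$.

When the test fails, the conditional expected value of $Q_{J'}$ at the returned control is $J(x)-\gamma(P_\mu h)(x)$. Combining the two cases by means of Eqs. (2.5) and (3.2), we obtain $\|T_{\mu^{k+1}}J'-J'\|\le3\eta\gamma$. By Eq. (1.1),

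$$\|J_{\mu^{k+1}}-(J_{\mu^k}-\gamma h)\|\le3\eta\gamma H. \tag{3.3}$$

It follows that

$$r_{\mu^{k+1}}\le r_{\mu^k}+\gamma(1-\sigma h)+6\eta\gamma H. \tag{3.4}$$

If $r_{\mu^k}(x)\le3\gamma$, this gives $r_{\mu^{k+1}}(x)\le5\gamma+\gamma/K$. If instead $r_{\mu^k}(x)>3\gamma$, then $f(x)\ge1-\eta$, so $\sigma(x)h(x)\ge1-2\eta$. In this case Eqs. (3.3) and (3.4) yield

$$r_{\mu^{k+1}}(x)\le r_{\mu^k}(x)+\frac\gamma K,\qquad \sigma(x)\big(J_{\mu^k}(x)-J_{\mu^{k+1}}(x)\big)\ge\gamma-\frac{5\gamma}{8K}. \tag{3.5}$$

The second case cannot occur for all $k<K$, since we would then have

$$\sigma(x)\big(J_{\mu^0}(x)-J_{\mu^K}(x)\big)>(K-1)\gamma\ge B.$$

Take the last $k<K$ for which the first case occurs, and apply Eq. (3.5) to the subsequent iterations. This gives $r_{\mu^K}(x)\le6\gamma=\epsilon$.

With one player we have $h\ge0$, so Eq. (3.3) implies that

$$J_{\mu^K}\le J_{\mu^0}+3K\eta\gamma H=J_{\mu^0}+\epsilon/16.$$

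Finally, $K$, $1/\gamma$, and $1/\eta$ are at most $\Lambda^{O(1)}$. A test uses $\Lambda^{O(1)}$ transitions and calls to $A_k$, and Step 2 uses $\Lambda^{O(1)}$ transitions, tests, and calls to $A_k$. Thus each level multiplies the work by at most $\Lambda^{O(1)}$, and there are $K\le8B/\epsilon$ levels. **Q.E.D.**

Note that the proof takes no union bound over the states, which is why not even $\log n$ appears. The estimation errors become part of the policy, and the next level evaluates that policy as it actually is.

## 4. A VARIANT THAT COMPETES WITH ALL DEPARTURES FROM THE BASE POLICY

We return to one player, with a deterministic base policy, and write $P=P_{\mu^0}$. A small residual does not imply property (1.4). A competing policy may follow $\mu^0$ for many stages and gain $\epsilon$ on $\mu$ at each of them. To exclude this, we generate vectors $J_k$ whose *slack*

$$s_k=T_{\mu^0}J_k-J_k$$

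stays nonnegative, apart from simulation errors. These vectors need not be costs of policies, and their residuals $r_k=J_k-TJ_k$ may be negative.

In its exact form, the method starts from $J_0=J_{\mu^0}$ and sets $J_{k+1}=J_k-\gamma h_k$, where, for a threshold $\theta$,

$$h_k=1\ \text{ where }r_k>\theta,\qquad h_k=\frac{\gamma}{\gamma+s_k}\,Ph_k\ \text{ elsewhere.} \tag{4.1}$$

At states of the second kind we have $s_{k+1}=s_k(1-h_k)$, while the residual falls by at most $\gamma h_k$. Thus the slack decays exponentially as the residual falls. Wherever no departure is attractive, the slack is therefore negligible, and this will allow a policy to nearly attain the cost $J_K$.

We analyze the on-line form directly; the method (4.1) is the special case of exact estimates. For an integer $K\ge5$, let

$$\gamma=\frac B{K-4},\qquad\theta=(5+2\ln K)\gamma,\qquad\eta=\frac{\gamma}{H(3K^2\gamma+H)}. \tag{4.2}$$

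Given $J_k$, consider the following experiment. We follow the base policy from $x$, and at each state $y$ on the way, including $x$, we do the following.

1. Compute a gain estimate for $J_k$. If $\max_u\hat a(u)>\theta$, stop with success.
2. Otherwise compute a second, independent gain estimate and set $\hat s=-\hat a(\mu^0(y))$. Continue with probability $\gamma/(\gamma+\hat s^+)$, and stop without success with the remaining probability.

The outcome is $\alpha^\tau$ if success occurs at stage $\tau$, and is $0$ otherwise. We let $h_k(x)$ be the expected outcome, and define $J_{k+1}=J_k-\gamma h_k$. The gain estimates are obtained from

$$a_{J_k}(x,u)=a_{J_0}(x,u)-\gamma\sum_{j<k}\big(h_j(x)-(P_uh_j)(x)\big), \tag{4.3}$$

by averaging truncated base policy trajectories and truncated experiments of the earlier levels.

The final procedure computes a gain estimate for $J_K$ at the current state. If $\max_u\hat a(u)>2\gamma$, it applies a maximizing control. Otherwise it applies the base control.

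> **Proposition 4.1:** Let $\mu^0$ be deterministic and satisfy condition (1.2). The policy $\mu$ implemented by the final procedure satisfies
> $$J_\mu\le J_\pi+\frac{(8+2\ln K)B}{K-4}\,(1+N_\pi)\qquad\text{for all }\pi.$$
> Consequently, property (1.4) can be obtained with work $\Lambda^{O((B/\epsilon)\ln(2B/\epsilon))}$.

**Proof:** Since $0\le h_k\le1$, we have

$$r_k-\gamma h_k\le r_{k+1}\le r_k+\gamma(1-h_k), \tag{4.4}$$

$$s_k=(I-P)(J_0-J_k)\le k\gamma,\qquad s_{k+1}=s_k+\gamma(h_k-Ph_k). \tag{4.5}$$

*The slack.* Fix $k<K$. Let $f(x)$ be the probability of success in Step 1, and let $\kappa(x)$ be the probability of continuing in Step 2. Then

$$h_k=f+(1-f)\kappa Ph_k.$$

By Eq. (3.1), $f\le\eta$ where $r_k\le\theta-\gamma$, and $f\ge1-\eta$ where $r_k>\theta+\gamma$. The function $t\mapsto\gamma/(\gamma+t^+)$ has Lipschitz constant $1/\gamma$, so $\kappa$ is within $\eta$ of $\gamma/(\gamma+s_k^+)$. Therefore

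$$-\eta\le h_k-\frac{\gamma}{\gamma+s_k^+}Ph_k\le f+\eta.$$

Multiplying by $\gamma+s_k^+\le K\gamma$ and using Eq. (4.5), we obtain

$$s_{k+1}=s_k-s_k^+h_k+e_k,\qquad -K\gamma\eta\le e_k\le K\gamma(f+\eta). \tag{4.6}$$

Let $\xi=2K\gamma\eta$. Equation (4.6) gives $s_{k+1}\ge\min\{s_k,0\}-\xi$. Since $s_0=0$,

$$s_k\ge-k\xi,\qquad k=0,\ldots,K. \tag{4.7}$$

Thus the vector $S=\sum_{j=1}^K(s_j+K\xi)$ is nonnegative and dominates each $s_j$. We claim that at every state

$$s_k\le S\exp\Big(\frac{r_k-\theta}\gamma+2\Big)+k\xi,\qquad k=0,\ldots,K. \tag{4.8}$$

This is clear for $k=0$. Suppose that it holds for $k$. Where $r_k>\theta-\gamma$, Eq. (4.4) gives $r_{k+1}>\theta-2\gamma$, so the claim for $k+1$ follows from $s_{k+1}\le S$. Where $r_k\le\theta-\gamma$, we have $f\le\eta$, and Eq. (4.6) gives

$$s_{k+1}\le s_k^+(1-h_k)+\xi\le s_k^+\exp(-h_k)+\xi.$$

The claim then follows from the induction hypothesis and the inequality $r_k-\gamma h_k\le r_{k+1}$.

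*The cost of $\mu$.* Define

$$Z=\frac1{K^2}\sum_{j=1}^K(J_0-J_j),\qquad\tilde J=J_K+Z.$$

Then $0\le Z\le\gamma$, and $S/K^2=(I-P)Z+\xi$ by Eq. (4.5). Consider the final procedure at $x$, and suppose that all its estimation errors are at most $\gamma$.

If $\max_u\hat a(u)>2\gamma$, the applied control $\hat u$ has gain greater than $\gamma$. Hence

$$Q_{\tilde J}(x,\hat u)\le Q_{J_K}(x,\hat u)+\gamma\le J_K(x)\le\tilde J(x).$$

Otherwise $r_K(x)\le3\gamma$, so Eq. (4.8) and the choice of $\theta$ give $s_K(x)\le S(x)/K^2+K\xi$. Hence

$$Q_{\tilde J}\big(x,\mu^0(x)\big)=J_K(x)+s_K(x)+(PZ)(x)\le\tilde J(x)+(K+1)\xi.$$

A larger estimation error has probability at most $\eta$. Since $-K\gamma\le\tilde J\le H+\gamma$, every control satisfies $Q_{\tilde J}(x,u)-\tilde J(x)\le H+(K+1)\gamma$. Combining the cases,

$$T_\mu\tilde J-\tilde J\le(K+1)\xi+\eta\big(H+(K+1)\gamma\big)\le\eta(3K^2\gamma+H)=\gamma/H.$$

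By Eq. (1.1),

$$J_\mu\le\tilde J+\gamma\le J_K+2\gamma. \tag{4.9}$$

*The residual.* If $r_k(x)>\theta+\gamma$, then $h_k(x)\ge1-\eta$. Suppose this were so for all $k<K$. Since $K\eta\le1$, we would have $J_K(x)\le J_0(x)-(K-1)\gamma$. Equation (4.9) would then give

$$J_\mu(x)\le J_0(x)-B-\gamma<J^*(x),$$

which is impossible. There is therefore a last $k<K$ with $r_k(x)\le\theta+\gamma$. By Eq. (4.4), the residual rises by at most $\gamma$ at that iteration, and by at most $\gamma\eta$ at each later one. Thus

$$r_K\le\theta+3\gamma. \tag{4.10}$$

*The comparison with $\pi$.* Equations (4.7) and (4.10), together with $K\xi\le\gamma/H$, show that for all $x$ and $u$,

$$J_K(x)\le Q_{J_K}(x,u)+\gamma/H+(\theta+3\gamma)\,\mathbf 1\{u\ne\mu^0(x)\}.$$

We apply this at stage $t$ of a trajectory of $\pi$, multiply by $\alpha^t$, take expected values, and add over $t$. The terms involving $J_K$ telescope, leaving

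$$J_K\le J_\pi+\gamma+(\theta+3\gamma)N_\pi.$$

With Eq. (4.9), this proves the stated inequality.

Its coefficient is at most $\epsilon$ for some $K=O((B/\epsilon)\ln(2B/\epsilon))$. For this choice, $K$, $1/\gamma$, and $1/\eta$ are at most $\Lambda^{O(1)}$. By Eq. (4.3), a gain estimate of level $k$ uses $\Lambda^{O(1)}$ transitions, base policy samples, and gain estimates of lower levels. The work is therefore $\Lambda^{O(K)}$. **Q.E.D.**

By combining the two methods we obtain our main result.

> **Proposition 4.2:** Consider a one-player problem with costs per stage in $[0,1]$, and a deterministic base policy that satisfies condition (1.2). There is a procedure with work at most
> $$\Lambda^{O((B/\epsilon)\ln(2B/\epsilon))},$$
> regardless of the number of states, whose policy satisfies both Eq. (1.3) and Eq. (1.4) at every state.

**Proof:** Apply Prop. 4.1 with $\epsilon/2$ in place of $\epsilon$, and let $\hat\mu$ be the resulting policy. Taking $\pi=\mu^0$ shows that $\hat\mu$ is within $\min\{2B,H\}$ of optimal. Now apply Prop. 3.1 with $\hat\mu$ as base policy. The resulting policy satisfies $r_\mu\le\epsilon$ and $J_\mu\le J_{\hat\mu}+\epsilon/16$, so it also satisfies Eq. (1.4). The two work bounds multiply. **Q.E.D.**

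## 5. LOWER BOUNDS ON THE AMOUNT OF SIMULATION

Our examples hide a cost-free state in a tree, as in [KMN02]. A *tree of depth $L$* has as states the words of length at most $L$ over $\{0,\ldots,m-1\}$. Control $u$ appends the letter $u$, the leaves are absorbing, and the base control is $0$. Every transition costs $B/H$, except that the self-transition of one *secret leaf* is free. All policy costs then lie in $[0,B]$, so condition (1.2) holds. We will use the fact that $\alpha^L\ge1/2$ when $L\le H/2$.

We first show that the exponent in Prop. 3.1 has the right order. This remains true if a small residual is required only at the states that the system encounters, as in [Ber21], and only with high probability. We allow simulation from arbitrary states, as well as an off-line training phase whose results are available to the procedure.

> **Proposition 5.1:** Let $L=\lfloor\min\{B/(8\epsilon),H/2\}\rfloor\ge1$. Suppose that the off-line phase and one call of a procedure together simulate at most $m^L/32$ transitions. Then there is a problem satisfying condition (1.2), with an initial state $x_0$, such that the implemented policy $\mu$ and the next state $x_1$ satisfy
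> $$\Pr\{r_\mu(x_1)>\epsilon\}\ge\frac1{4L}\ge\frac{2\epsilon}B.$$
> The probability includes the randomness of the off-line phase.

**Proof:** Take $m^L$ disjoint trees of depth $L$, with independent and uniformly distributed secret leaves. Let $z_{ij}$ be the ancestor at distance $j$ of the secret leaf of tree $i$. From $x_0$ the system moves to $z_{ij}$ at cost $B/H$, where $i$ and $j\in\{1,\ldots,L\}$ are independent and uniform.

Fix $i$, and let $v_j$ be the probability that $\mu$ reaches the secret leaf from $z_{ij}$, with $v_0=1$. Then $J_\mu(z_{ij})=B(1-\alpha^jv_j)$, and

$$r_\mu(z_{ij})=B\alpha^j(v_{j-1}-v_j)\ge\frac B2(v_{j-1}-v_j).$$

If these $L$ residuals are all at most $\epsilon$, then $v_L\ge1-2\epsilon L/B\ge3/4$. In particular, the probability $\beta_i$ that $\mu$ selects the correct control at the root of tree $i$ is at least $3/4$.

Now run the off-line phase and one call at that root with a modified simulator. In it, tree $i$ has no free leaf, and transitions from $x_0$ into tree $i$ lead to its root. This run is independent of the secret leaf of tree $i$, so it returns the correct control with probability $1/m$. With the same random numbers, the true run is identical unless a simulated transition from $x_0$ selects tree $i$, or a transition from its secret leaf is simulated. Each of these events has probability at most $1/32$ in the modified run. Therefore

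$$E\{\beta_i\}\le\frac1m+\frac1{16}\le\frac9{16},$$

and Markov's inequality gives $\Pr\{\beta_i\ge3/4\}\le3/4$.

Thus with probability at least $1/4$, one of $z_{i1},\ldots,z_{iL}$ has residual greater than $\epsilon$. Averaging over $i$ and $j$ proves the bound for random secret leaves, and hence for some fixed choice of them. **Q.E.D.**

For property (1.4), the degree of the polynomial in $H$ must also grow linearly with $B/\epsilon$.

> **Proposition 5.2:** Let $L=\lfloor H/2\rfloor$, and let $k$ be an integer with $1\le k\le\min\{L,\ B/(4\epsilon)-1\}$. If a procedure with work $q$ achieves property (1.4) on all deterministic problems satisfying condition (1.2), then
> $$Lq+1\ge\frac14\binom Lk(m-1)^k.$$

**Proof:** Take one tree of depth $L$, with the secret leaf uniformly distributed over the $\binom Lk(m-1)^k$ words that have exactly $k$ nonzero letters. From the root, the policy $\pi$ that goes to this leaf has $J_\pi\le B/2$ and $N_\pi\le k$. Equation (1.4) gives $J_\mu\le3B/4$ at the root, so $\mu$ reaches the secret leaf with probability at least $1/4$.

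Run the procedure for $L$ stages with a simulator that has no free leaf. It simulates transitions from at most $Lq$ leaves and ends at one leaf, independently of the secret. Unless the secret leaf is among these $Lq+1$ leaves, the true run is the same and misses it. The inequality follows. **Q.E.D.**

If the secret leaf ranges over all $m^L$ words, the same argument shows that $J_\mu\le J^*+B/4$ requires $Lq+1\ge m^{\lfloor H/2\rfloor}/4$. Thus for $B=1$ and fixed $\epsilon\le1/4$, global $\epsilon$-optimality requires work exponential in the horizon, whereas properties (1.3) and (1.4) can be obtained with polynomial work.

## 6. CONCLUDING REMARKS

We have shown that the simulation needed for approximate local optimality is governed by $B/\epsilon$. In particular, a better base policy reduces the exponent of the on-line computation in direct proportion to its error bound.

The closest earlier work is that of Goldberg and Chen [GoC18], who approximate optimal stopping problems by nested simulation of horizon-independent depth. Chen [Che21] extends this approach to problems with a bounded number of changes of action. These works anticipate the polynomial dependence on the horizon in Prop. 4.1. Our construction is different: it treats all departures in a single recursion, and produces one stationary policy with a nearly optimal exponent. For deterministic problems, enumerating a few departures from a heuristic is the idea of limited discrepancy search [HaG95]. We know of no earlier counterpart to the horizon-independent residual bounds of Props. 2.1 and 2.2(a), or to Prop. 3.1.

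Several ingredients have precedents. Mixing the current policy with a greedy one is used in conservative PI [KaL02], although with a common weight for all states. Changing prices by a fixed increment until optimality conditions hold within a tolerance is familiar from auction algorithms [Ber88]. Newton steps of limited sup-norm have been used for matrix scaling [CMT17].

Our work bounds are theoretical, and we have not tried to reduce the constants in their exponents. Two gaps remain. We do not know whether the factor $\ln(2B/\epsilon)$ in Prop. 4.1 is necessary. For the residual alone, the base of the lower bound is $m$ while that of the upper bound is $\Lambda$, so the dependence on $H$ might be reducible to a polynomial of fixed degree. It would also be interesting to establish an analog of Prop. 4.1 for games.
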